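# Learning curves for arbitrary kernels and datasets: The renormalized free theory is exact at almost every scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide deep networks predict like Gaussian processes. Cohen, Malka and Ringel computed their learning curves by trading the fine modes of the kernel for observation noise and solving the resulting free field theory. That calculation was heuristic, and explicit only for fully-connected networks and uniform data. We prove that this scheme, with a noise that depends on the input, needs no assumption on the architecture or the data. Fix a noise level and an accuracy. For every bounded kernel, data distribution and square-integrable target, an explicit renormalized free theory reproduces the trained predictor at all dataset sizes outside a bounded number of octaves. The bound is independent of the kernel, data and target. We prove the analogous statement for Bayesian classification with cross-entropy loss. We also treat zero noise, where an exact identity bounds the relative error of the free theory by the scaling exponent of the predictive variance. This gives learning curves of the noiseless neural tangent kernel on non-uniform data at most scales, for dataset sizes far beyond exponential in the dimension.

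## I. Introduction

Highly over-parameterized deep neural networks (DNNs) admit an exact description by Gaussian processes (GPs). Gradient flow leads to noiseless regression with the neural tangent kernel (NTK) [2], and noisy training leads to a Bayesian posterior with a GP prior [3]. These correspondences do not yet tell us how well a network learns. For that one needs the learning curve, the test error as a function of the dataset size $N$, which involves the inverse of a large random matrix.

Cohen, Malka and Ringel [1] approached this problem as a field theory. Its free part is the equivalent kernel (EK), in which the training points are smeared into a continuum. Their renormalization group (RG) step removes the modes that are too fine to be learned and adds their variance to the noise. The result matched experiments on the uniform hypersphere. They left open convolutional kernels, realistic data distributions and the cross-entropy loss. Behind these lies one question: why should a free theory describe learning on data that have no symmetry, independence or concentration?

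Here we show that the reason is the monotonicity of the RG flow. The error of the renormalized free theory is controlled by a coupling, the variance of the modes that are just becoming learnable. Each mode is learned only once, so the integral of the coupling over $\log N$ is fixed by the diagonal of the kernel. The coupling must therefore be small at almost every scale.

We turn this observation into four theorems.

1. For regression, the renormalized EK is accurate outside a bounded number of octaves of $N$, for all bounded kernels, distributions and targets.
2. The same holds for the cross-entropy loss, with a renormalized likelihood.
3. At any noise level, including zero, the relative error of the EK is at most a universal constant times the log-log slope of the predictive variance.
4. For kernels with a power-law Taylor tail, such as the ReLU NTK, this gives noiseless learning curves for all targets and all densities comparable to the uniform one.

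Section II discusses earlier work and Section III fixes notation. Section IV defines the renormalized theory and states the main theorem. Section V treats classification, Section VI the noiseless case, and Section VII what remains open. The proofs are in the appendices.

## II. Prior works

The EK goes back to Silverman [4] and was applied to GPs in [5]. Fixed-target learning curves were derived non-rigorously in [1, 6–8]. The idea of an effective noise that depends on the input is due to Malzahn and Opper [6], and a related reweighting appears in the Wilsonian treatment of [9]. Gaussian cavity fields for GP classification were used in [10].

Rigorous exact results assume structure in the features. Polynomial dataset sizes on the sphere are treated in [11, 12]. The general theorem of Mei, Misiakiewicz and Montanari [13], which is closest to our Theorem 1, assumes hypercontractivity, a spectral gap and a nearly constant kernel diagonal. The deterministic equivalents of [14, 15] assume concentration of quadratic forms in the features, and recent developments [16, 17] work within such frameworks. Where they apply, several of these results also describe the transition scales that we exclude. Results under weak assumptions [18, 19] bound the error but do not determine it. We know of no earlier theorem that identifies the fixed-target predictor for arbitrary kernels and data.

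Splitting a kernel into a low-rank part and a tail that acts as a ridge is a familiar idea [1, 13, 20]. So is finding a good scale from a bounded monotone quantity, as in the pinning lemma [21]. A link between spectral exponents and the variance of interpolation was obtained in [22] under a Gaussian ansatz.

## III. Theoretical background

### A. Gaussian process regression

Let $(x,y)$ have any distribution with $\mathbb Ey^2<\infty$. Write $\mu$ for the law of $x$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $g(x)=\mathbb E[y\mid x]$ for the target.

Let $K$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, and put $k_x=K(x,\cdot)$. We also write $K$ for the integral operator on $L^2(\mu)$. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, with $L^2$-orthonormal eigenfunctions $\phi_i\in\mathcal H$.

Given an i.i.d. dataset $X$ with Gram matrix $K_X$ and label vector $\mathbf y$, the predictor with noise parameter $\sigma^2$ is

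$$g^*=\sum_i\alpha_ik_{x_i},\qquad \alpha=(K_X+\sigma^2)^{-1}\mathbf y. \tag{1}$$

A common rescaling of $K$ and $\sigma^2$ leaves it unchanged, so in regression we take $K(x,x)\le1$ and $\sigma\le1$. The learning curve is $\mathbb E\|g^*-g\|^2$.

The predictive variance $v=v_X(x)$ decreases when data are added. It satisfies

$$v-\sigma^2=\min_w\Big\{\Big\|k_x-\sum_jw_jk_{x_j}\Big\|_{\mathcal H}^2+\sigma^2|w|^2\Big\}=\max_{h}\Big\{2h(x)-\|h\|_{\mathcal H}^2-\frac1{\sigma^2}\sum_jh(x_j)^2\Big\}, \tag{2}$$

where the second form requires $\sigma>0$. By the leave-one-out formula [23], a point $(x,y)$ appended to $X$ receives the coefficient

$$\alpha=\frac{y-g_X^*(x)}{v_X(x)}. \tag{3}$$

Here $1/v_X(x)$ is the corresponding diagonal entry of the enlarged inverse matrix in (1).

### B. The equivalent kernel

For a positive function $s(x)$, the EK predictor minimizes the free action $\|h\|_{\mathcal H}^2+N\int(h-g)^2s^{-1}d\mu$. It equals

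$$g_{s,N}=NK(s+NK)^{-1}g, \tag{4}$$

where $s$ acts by multiplication. For constant $s$ it multiplies the $i$-th mode of $g$ by $\lambda_i/(\lambda_i+s/N)$.

## IV. The renormalized free theory

### A. Noise and coupling

Call a mode slow if $\lambda_i>1/N$, and fast otherwise. The variance of the fast modes at $x$ is

$$\tau_N(x)=K(x,x)-\sum_{\lambda_i>1/N}\lambda_i\phi_i(x)^2 .$$

The **renormalized EK predictor** $g_N$ is (4) with $s=\sigma^2+\tau_N$. No self-consistent equation has to be solved. The **coupling** is

$$\gamma_N(x)=\sum_i\lambda_i\phi_i(x)^2\min\Big\{N\lambda_i,\frac1{N\lambda_i}\Big\}. \tag{5}$$

Call $N_1,\dots,N_L$ a doubling sequence if $N_{k+1}\ge2N_k$. Summing two geometric series for each mode gives the sum rule

$$\sum_k\gamma_{N_k}(x)\le4K(x,x). \tag{6}$$

### B. Exactness at almost every scale

Let $\mathcal D(N)=\mathbb E\|g^*-g_N\|^2$ for $N$ training points, and let

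$$\mathcal E(N)=\min_{h\in\mathcal H}\Big\{\mathbb E(y-h(x))^2+\frac{\|h\|_{\mathcal H}^2}N\Big\}\le\mathbb Ey^2 .$$

An octave is an interval $[2^j,2^{j+1})$.

**Theorem 1.** *Let $0<\sigma\le1$. For every kernel with $K(x,x)\le 1$ and every data distribution, the following hold with a universal constant $C$.*

*(a) For every $N\ge1$,*

$$\mathcal D(N)\le55\,\sigma^{-8}\,\mathbb E\big[(y-g_N(x))^2\gamma_N(x)\big].$$

*(b) Let $\theta=\frac2\pi\arcsin\frac{\sigma^2}{2+\sigma^2}$, so that $\theta\ge\sigma^2/5$. For every doubling sequence,*

$$\frac1L\sum_{k=1}^L\mathcal D(N_k)\le C\sigma^{-8}\Big(\frac{(2+\log_2L)^2}{L}\Big)^{\theta}\mathcal E(N_1).$$

*(c) For $0<\varepsilon<1$, the set of all $N$ with $\mathcal D(N)>\varepsilon\,\mathbb Ey^2$ meets at most $(C\sigma^{-8}/\varepsilon)^{10/\sigma^2}$ octaves.*

The square root of the learning curve differs from $\|g_N-g\|$ by at most $\mathcal D(N)^{1/2}$. Since $g_N$ is deterministic, the theorem also gives self-averaging of the predictor itself. It covers convolutional and attention kernels, and clustered, discrete or anisotropic data of any dimension.

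Part (a) is proved in Appendix A. Part (b) does not follow from (6) alone, because the residual could concentrate, at each scale, on the few inputs where the coupling is large. Appendix B limits this effect by a maximal inequality.

### C. Relative accuracy

If $y=g(x)$, part (a) bounds $\mathcal D(N)/\|g_N-g\|^2$ by $55\sigma^{-8}\sup_x\gamma_N(x)$. This stays informative however small the test error becomes. In particular it settles the classical limit with no hypothesis on eigenvalues or eigenfunctions.

**Corollary 1.** *Let $K$ be continuous on a compact metric space, $\mu$ any Borel probability measure, $\sigma>0$ and $y=g(x)$. As $N\to\infty$, uniformly over nonzero $g\in L^2(\mu)$,*

$$\frac{\mathbb E\|g^*-g\|^2}{\|g_{\sigma^2,N}-g\|^2}\to1 .$$

*Proof.* By Mercer's theorem, $\sum_i\lambda_i\phi_i(x)^2$ converges uniformly to $K(x,x)$ on the support of $\mu$. Hence $\gamma_N$ and $\tau_N$ tend to zero uniformly there. Put $\xi_0=(\sigma^2+NK)^{-1}g$ and $s=\sigma^2+\tau_N$. Then $g-g_{\sigma^2,N}=\sigma^2\xi_0$, while

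$$g-g_N=s\big[\xi_0-(s+NK)^{-1}\tau_N\xi_0\big]=\sigma^2\xi_0+o(\|\xi_0\|).$$

Now apply Theorem 1(a). ∎

### D. Two examples

*Exceptional scales are unavoidable.* Let $\mu$ be uniform on $M\ge2$ points, $K(x,x')=1_{x=x'}$ and $y=1$. Then $g^*(x)=n_x/(n_x+\sigma^2)$, where $n_x$ counts the visits to $x$. For $N\asymp M$ its variance is of order one, so no deterministic predictor approximates it.

*The noise must depend on the input.* On the same space, with $M$ even, let $K(x,x')=\frac12+t(x)1_{x=x'}$. Take $(t,y)=(\frac12,1)$ on half of the points and $(0,-1)$ on the rest. For $1\ll N\ll M$ there is one slow mode, $\phi_1=1+O(1/M)$. Thus $\tau_N=t+O(1/M)$ and $\gamma_N=O(1/N+N/M)$.

The predictor $g_N$ tends to the mean of $y$ weighted by $1/(\sigma^2+t)$, which is $-1/(1+4\sigma^2)$. By Theorem 1(a) the test error tends to $1+(1+4\sigma^2)^{-2}$. The constant-noise formulas of [5, 7, 8] predict $1$. They are therefore wrong on arbitrarily many octaves.

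## V. Cross-entropy loss

Let $y\in\{\pm1\}$ and $p(z)=1/(1+e^{-z})$. The posterior is the GP prior reweighted by $\prod_ip(y_if(x_i))$. Its prediction is the posterior average $p^*(y|x)=\langle p(yf(x))\rangle$.

The fast modes now renormalize the likelihood. With $Z$ standard normal, define

$$p_\tau(z)=\mathbb E\,p(z+\sqrt\tau Z),\qquad m_N=\arg\min_{m\in\mathcal H}\Big\{\tfrac12\|m\|_{\mathcal H}^2-N\,\mathbb E\log p_{\tau_N(x)}(y\,m(x))\Big\}.$$

This is a deterministic, strongly convex problem. Put $\bar\gamma_N=\int\gamma_Nd\mu=\sum_i\min\{N\lambda_i^2,1/N\}$.

**Theorem 2.** *If $K(x,x)\le\kappa$, then for every distribution of $(x,y)$ and every $N$,*

$$\mathbb E\Big[p^*(y|x)-p_{\tau_N(x)}(y\,m_N(x))\Big]^2\le\frac{C_\kappa}{\log(2+1/\bar\gamma_N)} .$$

By (6), the left side exceeds $\varepsilon$ on a number of octaves bounded in terms of $\varepsilon$ and $\kappa$. Here the octaves to be excluded depend only on the eigenvalues and not on the labels. The proof is in Appendix C.

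## VI. Generalization in the noiseless case

### A. The renormalized NTK on arbitrary data

Let $K=\sum_qb_q(x\cdot x')^q$ on a unit sphere, with $b_q\ge0$ and $\sum_qb_q=1$. Following [1], let $K^{(r)}$ be its truncation at degree $r$ and $\sigma_r^2=\sum_{q>r}b_q$. It was suggested in [1] that this RG step needs only the decay of the moments $M_r=\mathbb E(x\cdot x')^{2r+2}$ of two independent inputs. That single condition now yields the predictor.

**Corollary 2.** *Let $\sigma_r>0$ and $\mathbb Ey^2\le1$. Define $g_N$ and $\mathcal D(N)$ using $K^{(r)}$ and noise $\sigma_r^2$. For every $\mu$, the noiseless predictor $g^*_\infty$ of the full kernel satisfies*

$$\mathbb E\min\{1,|g^*_\infty(x)-g_N(x)|\}\le\mathcal D(N)^{1/2}+6\sigma_r^{-4}(N+1)M_r^{1/2}.$$

*Proof.* On $N+1$ points let $A=K_X^{(r)}+\sigma_r^2$ and $\delta=\sigma_r^{-2}\|K_X-A\|_{\rm F}$. Both matrices have unit diagonal, and $\mathbb E\delta^2\le(N+1)^2M_r$. If $\delta\le\frac12$, their inverses differ by at most $2\delta\sigma_r^{-2}$ in operator norm and have diagonal entries at least $1$. By (3), the two vectors of leave-one-out residuals then differ by at most $4\delta\sigma_r^{-4}|\mathbf y|$. Conclude by exchangeability, Cauchy–Schwarz and $\mathbb P(\delta>\frac12)\le2\mathbb E\delta$. ∎

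### B. The scaling exponent as the small parameter

The constants above deteriorate as the noise vanishes. A different argument removes this dependence.

As in [1, 6], let the dataset size be Poisson with mean $t$, and write $\mathbb E_t$ for the average. Let $y=g(x)$ and $\sigma\ge0$. The arithmetic and harmonic means of the predictive variance,

$$\overline v_t(x)=\mathbb E_tv(x),\qquad\underline v_t(x)=1/\mathbb E_t[1/v(x)],$$

both decrease with $t$. For a given noise function $s$, measure errors in units of the predictive variance:

$$\mathcal S_t=\mathbb E_t\int\frac{(g^*-g_{s,t})^2}{v}\,d\mu,\qquad R_t=\int\frac{(g-g_{s,t})^2}{s}\,d\mu .$$

**Theorem 3.** *Suppose $\inf s>0$, $\delta\le1$, and for $\mu$-almost every $x$,*

$$\overline v_\eta(x)\le(1+\delta)s(x),\qquad s(x)\le(1+\delta)\underline v_{8\eta}(x). \tag{7}$$

*Then for every $g$ in the $L^2$-closure of $\mathcal H$, with a universal constant $C$,*

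$$\int_{2\eta}^{4\eta}\mathcal S_t\,\frac{dt}t\le C\delta\min_{t\le4\eta}R_t .$$

Condition (7) appears to ask for concentration of $v$, but slow decay alone implies it. Suppose both means are positive and have log-log slope at least $-\beta$ on $[\eta,8\eta]$, with $\beta$ small. Then (7) holds with $s=\overline v_\eta$ and $\delta=O(\beta)$, by Lemma 2. The theorem and the lemma are proved in Appendix D.

### C. Non-uniform data on the hypersphere

A connection between slowly decaying $b_q$ and the success of the RG was anticipated in [1]. Assume

$$\sigma_r^2\ge c_0r^{-a}\qquad(r\ge1) \tag{8}$$

for some $a,c_0>0$. ReLU NTKs satisfy this with $a=\frac12$, owing to their square-root singularity at $x\cdot x'=1$ [24].

**Theorem 4.** *Assume (8), $\sigma=0$, $y=g(x)$, $d\ge8a+1$, $N\ge16$, $A\ge1$ and $0<\delta<1$. All but a fraction*

$$\frac{C}{\delta}\,\log\Big(\frac{A\log N}{\delta}\Big)\Big(\frac1d+\frac{\log\log N}{\log N}\Big)$$

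*of the integers $1\le j\le\log_2N$ have the following property, where $C$ depends only on $a$ and $c_0$. Let $\mu$ have any measurable density between $1/A$ and $A$ relative to the uniform law on $S^{d-1}$, and put $s_j=\sum_{i>2^j}\lambda_i$. Then for every nonzero $g$ in the $L^2$-closure of $\mathcal H$,*

$$\int_{2^j}^{2^{j+1}}\frac{\mathbb E_t\|g^*-g_{s_j,t}\|^2}{\|g-g_{s_j,t}\|^2}\,\frac{dt}t\le\delta .$$

At these scales noiseless interpolation is the ordinary EK, with noise equal to the sum of the eigenvalues beyond the dataset size. The error is relative and uniform over targets. For fixed $A$ and $\delta$, the exceptional fraction vanishes whenever $d,N\to\infty$ with $\log\log N=o(d)$. The proof is in Appendix E.

## VII. Discussion and outlook

A free theory with renormalized noise describes GP learning at almost every scale, whatever the architecture and the data. Specific structure is needed only near the scales at which a finite share of the prior variance is being learned.

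The results have limits. The worst-case counts of exceptional octaves are far too large for numerical use, and we do not claim that they are optimal. For a given problem, Theorem 1(a) is the more informative bound. At zero noise our unconditional results require either decaying moments or a density comparable to the uniform one. Theorems 3 and 4 average over an octave. Finally, everything here concerns infinite width, and it is open whether a similar monotone flow controls networks that learn features.

## Appendix A: Proof of Theorem 1(a)

Let $\Pi(x,x')=\sum_{\lambda_i>1/N}\phi_i(x)\phi_i(x')$. Split $k_x=k_x^{\rm s}+k_x^{\rm f}$ orthogonally in $\mathcal H$, where $k_x^{\rm s}=\int\Pi(x,x')k_{x'}\,d\mu(x')$. Let $K^{\rm f}$ be the kernel of $k^{\rm f}$, so that $\tau=\tau_N$ is its diagonal. Then $\gamma_N=\gamma^{\rm s}+\gamma^{\rm f}$ with

$$\gamma^{\rm s}(x)=\frac{\Pi(x,x)}N,\qquad\gamma^{\rm f}(x)=N\int K^{\rm f}(x,x')^2d\mu(x').$$

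Put $s=\sigma^2+\tau$, $\xi=(y-g_N(x))/s(x)$ and $\Gamma=\mathbb E[\xi^2\gamma_N]$. Equation (4) says that $g_N=N\,\mathbb E[\xi k_x]$. We show that $\alpha\approx\xi$ and $v\approx s$, and then use (3).

**Stability.** On $N+1$ points $z_i=(x_i,y_i)$, the predictor $F$ and its coefficients solve $F=\sum_i\alpha_ik_{x_i}$ and $\sigma^2\alpha_i+F(x_i)=y_i$. For a trial pair $(\tilde F,\tilde\alpha)$, define the defects

$$Q=\tilde F-\sum_i\tilde\alpha_ik_{x_i},\qquad q_i=\sigma^2\tilde\alpha_i+\tilde F(x_i)-y_i .$$

Subtracting the equations gives

$$\sigma^2|\tilde\alpha-\alpha|^2+\|\tilde F-F\|_{\mathcal H}^2=q\cdot(\tilde\alpha-\alpha)+\langle Q,\tilde F-F\rangle_{\mathcal H}.$$

By Cauchy–Schwarz,

$$\sigma^2|\tilde\alpha-\alpha|^2\le\sigma^{-2}|q|^2+\|Q\|_{\mathcal H}^2 . \tag{A1}$$

**Trial solution.** Let $\psi(x,z')$ be $\Pi(x,x')\xi(z')$ minus its mean over $z'$. Take

$$\tilde\alpha_i=\xi_i-\frac1N\sum_{j\ne i}\psi(x_i,z_j),\qquad\tilde F=\sum_j\xi_jk_{x_j}^{\rm f}+N\,\mathbb E[\xi k_x^{\rm s}].$$

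Then $\mathbb E(\tilde\alpha_i-\xi_i)^2\le\mathbb E[\xi^2\gamma^{\rm s}]\le\Gamma$.

Since $y_i=s(x_i)\xi_i+g_N(x_i)$, the defect $q_i$ is the sum over $j\ne i$ of the terms $(K^{\rm f}-\sigma^2\Pi/N)(x_i,x_j)\,\xi_j$, each centered given $x_i$. Slow and fast modes are orthogonal in $L^2(\mu)$, so

$$\mathbb Eq_i^2\le\mathbb E[\xi^2(\gamma^{\rm f}+\sigma^4\gamma^{\rm s})]\le\Gamma .$$

Next, $\int k_x\psi(x,z')d\mu(x)=\xi(z')k^{\rm s}_{x'}-\mathbb E[\xi k_x^{\rm s}]$. Let $h(z,z')$ be $k_x\psi(x,z')$ minus this integral. Then

$$Q=\frac1N\sum_{i\ne j}h(z_i,z_j)-\mathbb E[\xi k_x^{\rm s}].$$

The function $h$ is centered in each argument, so terms indexed by different unordered pairs are orthogonal. Also $\mathbb E\|h\|_{\mathcal H}^2\le\mathbb E[\xi^2\Pi(x,x)]\le N\Gamma$. The squared norm of $\mathbb E[\xi k_x^{\rm s}]$ obeys the same bound, because $\lambda_i\le1$. Hence $\mathbb E\|Q\|_{\mathcal H}^2\le3(N+1)\Gamma$.

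By (A1) and exchangeability, $\mathbb E(\alpha_i-\tilde\alpha_i)^2\le4\sigma^{-4}\Gamma$. Therefore

$$\mathbb E(\alpha_i-\xi_i)^2\le9\sigma^{-4}\Gamma . \tag{A2}$$

**Predictive variance.** Fix $x$ and use $N$ training points. Choosing $w_j=\Pi(x,x_j)/N$ in (2) gives $\mathbb Ev\le s+2\gamma^{\rm s}$. Choosing the test function $k_x^{\rm f}$ in the second form of (2) gives $v\ge s-\sigma^{-2}\sum_jK^{\rm f}(x,x_j)^2$, so $\mathbb E(s-v)_+\le\sigma^{-2}\gamma^{\rm f}$. As $|v-s|\le1$,

$$\mathbb E(v-s)^2\le\mathbb E(v-s)+2\,\mathbb E(s-v)_+\le2\sigma^{-2}\gamma_N(x). \tag{A3}$$

**Conclusion.** Regard $z_{N+1}$ as the test point. By (3),

$$g_N(x)-g^*(x)=v(\alpha_{N+1}-\xi)+(v-s)\xi .$$

Using $v\le2$, (A2) and (A3), we obtain

$$\mathcal D(N)\le(6+\sqrt2)^2\sigma^{-4}\Gamma\le55\sigma^{-4}\Gamma . \tag{A4}$$

Part (a) follows since $s\ge\sigma^2$. ∎

## Appendix B: Counting the exceptional scales

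**Lemma 1.** *Let $N_1\le\dots\le N_L$, and let $1\ge\tau_1\ge\dots\ge\tau_L\ge0$ be functions. For $g\in L^2(\mu)$,*

$$\Big\|\max_k\big|(\sigma^2+\tau_k+N_kK)^{-1}g\big|\Big\|\le2\sigma^{-2}L^{(1-\theta)/2}(2+\log_2L)^\theta\|g\| .$$

*Proof.* The operators are not monotone in $k$, because $\tau_k$ decreases while $N_kK$ increases. We continue analytically to a region where they are. For $\operatorname{Re}z\ge-\sigma^2/2$ put

$$A_k(z)=(\sigma^2+z\tau_k+N_kK)^{-1},\qquad J(z)=\big\|\max_k|A_k(z)g|\big\| .$$

The operator being inverted has real part at least $\sigma^2/2$. So $\|A_k(z)\|\le b:=2\sigma^{-2}$, and $J(z)\le b\sqrt L\|g\|$.

On the segment $z\in[-\sigma^2/2,0]$ we have $b\succeq A_1\succeq\dots\succeq A_L\succeq0$, and the Rademacher–Menshov argument applies. Set $A_k=0$ for $k>L$ and $n=\lceil\log_2L\rceil$. For a dyadic interval $I\subset\{1,\dots,2^n\}$, let $B_I=\sum_{k\in I}(A_k-A_{k+1})\succeq0$. Summing over the intervals of one length,

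$$\sum_I\|B_Ig\|^2\le b\sum_I\langle g,B_Ig\rangle\le b^2\|g\|^2 .$$

Each $A_k$ is a sum of at most one $B_I$ of each length. Hence $J(z)\le(2+\log_2L)\,b\|g\|$ on the segment.

The function $\log J$ is subharmonic and bounded above, being the log-norm of a bounded analytic function with values in $L^2(\mu;\ell^\infty_L)$. The map $z\mapsto\sqrt{(1+2z/\sigma^2)^2-1}$ sends the half-plane minus the segment onto the right half-plane. It sends the two sides of the segment to $[-i,i]$. Seen from the image of $z=1$, this interval subtends the angle $\pi\theta$, so its harmonic measure is $\theta$. The two-constants theorem [25] bounds $J(1)$ by the geometric mean of the two estimates, with weight $\theta$ on the segment. ∎

To prove Theorem 1(b), put $\bar\xi_k=(\sigma^2+\tau_{N_k}+N_kK)^{-1}g$. This is $\mathbb E[\xi\mid x]$ at size $N_k$. By (A4) and (6),

$$\sum_k\mathcal D(N_k)\le220\,\sigma^{-4}\Big(\big\|\max_k|\bar\xi_k|\big\|^2+\sigma^{-4}\,\mathbb E(y-g(x))^2\Big).$$

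Write $g=(g-h)+h$ with $h\in\mathcal H$, and apply Lemma 1 to $g-h$. The contribution $\zeta_k$ of $h$ to $\bar\xi_k$ satisfies

$$\sigma^2\|\zeta_k\|^2+N_k\|K^{1/2}\zeta_k\|^2\le\langle\zeta_k,h\rangle\le\|K^{1/2}\zeta_k\|\,\|h\|_{\mathcal H}.$$

Thus $\|\zeta_k\|^2\le\|h\|_{\mathcal H}^2/(4\sigma^2N_k)$, and these sum to at most $\|h\|_{\mathcal H}^2/(2\sigma^2N_1)$. Minimizing over $h$ gives (b).

If the exceptional set meets $2L$ octaves, it contains a doubling sequence of length $L$. Then (b) gives $\varepsilon\le C\sigma^{-8}L^{-\theta/2}$, which proves (c). ∎

## Appendix C: Proof of Theorem 2

Constants depend only on $\kappa$. Put $\epsilon=\bar\gamma_N^{1/3}$, which we may assume to be small, and $A=\frac14\log(1/\epsilon)$. Let $S\subset\mathcal H$ be the span of the modes with $\lambda_i>\epsilon/N$. Each contributes at least $\epsilon^2/N$ to $\bar\gamma_N$, so $\dim S\le\epsilon N$.

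Brackets denote the posterior given $N$ points. At a test point $(x,y)$ we absorb the label into all function values. Thus $f$ means $yf(x)$, $u$ is the part of $f$ coming from $S$, and $m$ means $y\,m_N(x)$. Write $\tau=\tau_N(x)$, $\bar u=\langle u\rangle$ and $V=\langle(u-\bar u)^2\rangle$.

A subscript $+$ denotes reweighting by $p(f)$, which gives the posterior on $N+1$ points. Put $\ell=-\log p$ and

$$\alpha=-\langle\ell'(f)\rangle_+=\frac{\langle p'(f)\rangle}{\langle p(f)\rangle},\qquad\xi(z)=\frac{p_\tau'(z)}{p_\tau(z)} .$$

**Elementary facts.** The posterior is a log-concave reweighting of a Gaussian along finitely many directions. So every linear functional, once centered, is sub-Gaussian with variance proxy at most its prior variance.

The functions $\log p$ and $\log p'$ are 1-Lipschitz, $p-p'=p^2$, and $p'/p^2=e^{-z}$. It follows that $\langle p(f)\rangle\asymp p(\langle f\rangle)$ and

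$$\frac\alpha{1-\alpha}\asymp e^{-\langle f\rangle},\qquad\frac{\xi(z)}{1-\xi(z)}\asymp e^{-z}. \tag{C1}$$

By Cauchy–Schwarz, reweighting by $p(f)$ shifts the mean of a linear functional by at most $C$ times its standard deviation.

Under $\mathcal N(z,\tau)$ reweighted by $p$, we have $-\xi'(z)=\mathbb E\ell''-\operatorname{Var}\ell'$. The Brascamp–Lieb inequality [26] gives $\operatorname{Var}\ell'\le\mathbb E[\tau\ell''^2/(1+\tau\ell'')]$. As $\ell''=p'$, we get

$$ce^{-|z|}\le-\xi'(z)\le1,\qquad p_\tau'(z)\le Ce^{-|z|}. \tag{C2}$$

**Step 1: the fast modes are noise.** By Jensen's inequality for the partition function $\mathcal Z$,

$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+\sum_i\langle\ell(f_i)\rangle=-\log\mathcal Z\le CN. \tag{C3}$$

Talagrand's inequality [27] states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian. In particular, the posterior mean has squared $\mathcal H$-norm at most $CN$.

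Apply the same inequality conditionally on the $S$-component. The rest of the field is then a prior sample, independent of that component, plus a shift $\Delta\in S^\perp$ with $\langle\|\Delta\|_{\mathcal H}^2\rangle\le CN$. On $S^\perp$ we have $\|\Delta\|^2\le(\epsilon/N)\|\Delta\|_{\mathcal H}^2$. The modes with $\epsilon/N<\lambda_i\le1/N$ have total trace at most $\bar\gamma_N/\epsilon=\epsilon^2$. So there is a standard normal $Z$, independent of $u$, such that

$$\rho^2:=\langle(f-u-\sqrt\tau Z)^2\rangle\quad\text{satisfies}\quad\mathbb E\rho^2\le C\epsilon .$$

Note that $|\langle f\rangle-\bar u|\le\rho$.

We will use the following replacement estimate. Suppose $\rho\le1$ and $j\in\{0,1\}$. Replacing $f$ by $u+\sqrt\tau Z$ changes $\langle(u-\bar u)^jp(f)\rangle$ and $\langle(u-\bar u)^jp'(f)\rangle$ by at most $C\rho\,p(\bar u)$. Replacing $f$ by $\bar u+\sqrt\tau Z$ changes them by at most $C(\rho+\sqrt V)p(\bar u)$. Both claims follow from Cauchy–Schwarz and the bound $|p'(z)|,|p''(z)|\le p(\bar u)e^{|z-\bar u|}$.

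**Step 2: the slow modes do not fluctuate where it matters.** Integrate by parts along $S$ in the posterior on $N+1$ points. The total variance of the $S$-coordinates plus $\sum_i\operatorname{Cov}(u_i,\ell'(f_i))$ equals $\dim S$. By exchangeability,

$$\mathbb E\operatorname{Cov}_+(u,\ell'(f))\le\epsilon .$$

Replacing $f$ by $u+\sqrt\tau Z$ changes this covariance by at most $C\rho$. For $\rho>1$ this holds because both covariances are bounded. With $u'$ an independent copy of $u$ and $Y=|u-\bar u|+|u'-\bar u|$, the new covariance is

$$\frac{\langle(u-u')(\xi(u')-\xi(u))\,p_\tau(u)p_\tau(u')\rangle}{2\langle p_\tau(u)\rangle^2}\ge ce^{-|\bar u|}\langle(u-u')^2e^{-2Y}\rangle\ge c'e^{-|\bar u|}V^2 .$$

Here we used (C2) and then Cauchy–Schwarz. Hence $\mathbb E[e^{-|\bar u|}V^2]\le C\sqrt\epsilon$, and so $\mathbb E[\sqrt V\,1_{|\bar u|\le A}]\le C\epsilon^{1/16}$.

Applying (C3) to $N+1$ points gives $\mathbb E\langle\ell(f)\rangle_+\le C$. Since $\ell(z)\ge\max(-z,0)$ and $|\langle f\rangle_+-\bar u|\le C+\rho$, we obtain $\mathbb P(\bar u<-A)\le C/A$. Therefore

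$$b:=\min\big\{1,\ \rho+\min(\sqrt V,e^{-\bar u})\big\}\quad\text{satisfies}\quad\mathbb Eb\le C/A .$$

Moreover,

$$|\alpha-\xi(\bar u)|+|\langle p(f)\rangle-p_\tau(\bar u)|+\alpha\,|\langle u\rangle_+-\bar u|\le Cb. \tag{C4}$$

Indeed, the left side is always bounded. For $\rho\le1$ it is at most $C(\rho+\sqrt V)$, by the replacement and shift estimates. It is then also at most $Ce^{-\bar u}$, because $\alpha$, $\xi(\bar u)$, $1-\langle p(f)\rangle$ and $1-p_\tau(\bar u)$ all are.

**Step 3: the mean.** Let $F$ and $F_+$ be the $S$-components of the posterior means on $N$ and $N+1$ points. Let $m_S$ be the $S$-component of $m_N$. We have $\|F_+-F\|_{\mathcal H}\le C$ by the shift estimate. Comparison with $m=0$ gives $\|m_N\|_{\mathcal H}^2\le2N\log2$, and hence $\|m_N-m_S\|^2\le C\epsilon$.

By integration by parts, $F_+$ is the projection of $\sum_i\alpha_iy_ik_{x_i}$ on $S$. The first-order condition for $m_N$ is $m_N=N\,\mathbb E[\xi(m)yk_x]$. Consequently,

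$$\mathbb E\langle F_+-m_S,F_+\rangle_{\mathcal H}=(N+1)\,\mathbb E[\alpha(\langle u\rangle_+-m_S)],$$

$$\mathbb E\langle F-m_S,m_S\rangle_{\mathcal H}=N\,\mathbb E[\xi(m)(\bar u-m_S)].$$

The second quantity is $O(N)$. The first minus the second is at least $-C\sqrt N$, since $\|F_+-m_S\|_{\mathcal H}^2\ge0$. If $S\ne\{0\}$ then $N\ge1/\epsilon$, and otherwise both quantities vanish. Dividing by $N+1$ and using (C4),

$$\mathbb E[(\xi(m)-\alpha)(\bar u-m)]\le C/A. \tag{C5}$$

By (C1), there is a $C_0\ge1$ such that $\xi(m)-\alpha$ has the sign of $\bar u-m$ whenever $|\bar u-m|>C_0+\rho$. In that case their product is at least $|\xi(m)-\alpha|$. In the opposite case, replace $\alpha$ by $\xi(\bar u)$ and use that $\xi$ is decreasing and 1-Lipschitz. In both cases,

$$(\xi(m)-\alpha)(\bar u-m)\ge(\xi(m)-\xi(\bar u))^2-(C_0+\rho)\,|\alpha-\xi(\bar u)| .$$

With (C4) and (C5), this gives $\mathbb E(\xi(m)-\xi(\bar u))^2\le C/A$. By (C2), $|p_\tau(m)-p_\tau(\bar u)|\le C|\xi(m)-\xi(\bar u)|$. A last use of (C4) gives $\mathbb E(\langle p(f)\rangle-p_\tau(m))^2\le C/A$. ∎

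## Appendix D: An exact identity in the grand-canonical ensemble

We use the Mecke formula [28],

$$\mathbb E_t\sum_{x\in X}F(x,X\setminus x)=t\,\mathbb E_t\int F(x,X)\,d\mu .$$

By (7), $1/v$ is integrable for $t\le8\eta$. In particular the inverse in (1) exists almost surely, even if $\sigma=0$.

First let $g\in\mathcal H$. Inner products below are in $\mathcal H$, and integrals over inputs are against $\mu$. Write the true residual as $e=g-g^*=P_Xg$, and put $\bar P=\mathbb E_tP_X$. The operator $P_X$ is a self-adjoint contraction. Adding a point $x$ subtracts $(P_Xk_x)\otimes(P_Xk_x)/v(x)$ from it. Differentiating the Poisson weights gives

$$\frac d{dt}\langle g,\bar Pg\rangle=-\mathbb E_t\int\frac{e^2}v. \tag{D1}$$

By (3) and the Mecke formula, for every $h\in\mathcal H$,

$$\langle h,g-\bar Pg\rangle=t\,\mathbb E_t\int\frac{he}v. \tag{D2}$$

Let $T=\int s^{-1}k_x\otimes k_x$ and $G=(1+tT)^{-1}$. The EK residual is $\hat e=Gg$, and $R_t=\langle\hat e,T\hat e\rangle=-\frac d{dt}\langle g,Gg\rangle$. Put $w=1/s-1/v$. Writing $h=Gh+tTGh$ and applying (D2) to $Gh$ yields

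$$\langle h,(\bar P-G)g\rangle=t\,\mathbb E_t\int(Gh)\,e\,w. \tag{D3}$$

In particular, $\Phi(t):=\langle g,(\bar P-G)g\rangle=t\,\mathbb E_t\int\hat e\,e\,w$.

Now expand $\mathcal S_t=\mathbb E_t\int(e-\hat e)^2/v$. Its three terms are

$$\mathbb E_t\int\frac{e^2}v=R_t-\Phi',\qquad\mathbb E_t\int\frac{e\hat e}v=R_t-\mathbb E_t\int(G\hat e)\,e\,w,\qquad\mathbb E_t\int\frac{\hat e^2}v=R_t-\mathbb E_t\int\hat e^2w .$$

The first is (D1). The second follows from (D2) and (D3) with $h=\hat e$. The third is the definition of $w$. The terms $R_t$ cancel, leaving the identity

$$\mathcal S_t=-\Phi'(t)+2\,\mathbb E_t\int(G\hat e)\,e\,w-\mathbb E_t\int\hat e^2w. \tag{D4}$$

For $t\in[\eta,8\eta]$, condition (7), monotonicity and $\underline v_t\le\overline v_t$ give

$$|s\,\mathbb E_tw|\le\delta,\qquad s\,\mathbb E_t[vw^2]=\mathbb E_t\Big[\frac vs+\frac sv-2\Big]\le2\delta .$$

By the spectral theorem, $R_t$ decreases, $t^2R_t$ increases, and $\int(G\hat e)^2/s\le R_t$. Split $e=\hat e+(e-\hat e)$. For $h=\hat e$ or $h=G\hat e$, Cauchy–Schwarz then gives

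$$\Big|\mathbb E_t\int h\,e\,w\Big|\le\delta R_\eta+\sqrt{2\delta R_\eta\mathcal S_t}\,.$$

Let $\chi$ be the piecewise linear cutoff supported on $[\eta,8\eta]$ and equal to $1$ on $[2\eta,4\eta]$. The integral $I=\int\chi^2\mathcal S_t\,dt$ is finite by (D1). Multiply (D4) by $\chi^2$ and integrate the term $\Phi'$ by parts. Since $|t\chi'|\le2$,

$$I\le C\delta R_\eta\eta+C\sqrt{\delta R_\eta\eta\,I}\,.$$

So $I\le C\delta\eta R_\eta\le16\,C\delta\eta R_{4\eta}$. This proves Theorem 3 for $g\in\mathcal H$. For $g$ in the closure, approximate in $L^2$ and almost everywhere, and use Fatou's lemma. ∎

**Lemma 2.** *Fix $x$ and $\delta\le\frac18$. If $\overline v_t\le e^\delta\overline v_{2t}$ and $0<\underline v_t\le e^\delta\underline v_{2t}$, then*

$$(1-2\delta)(1-4\delta)\,\overline v_t\le\underline v_t .$$

*Proof.* Let $v$ and $v'$ come from independent datasets of mean size $t$. Their union has mean size $2t$ and predictive variance at most $\min(v,v')$. Hence $\mathbb E|v-v'|\le2\delta\,\overline v_t$ and $\mathbb E|1/v-1/v'|\le4\delta/\underline v_t$.

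A median $m$ of $v$ satisfies $\mathbb E|v-m|\le\mathbb E|v-v'|$, and $1/m$ is a median of $1/v$. So $m\ge(1-2\delta)\overline v_t$ and $1/m\ge(1-4\delta)/\underline v_t$. Multiply the two bounds. ∎

## Appendix E: Proof of Theorem 4

It suffices to obtain the bound $C\delta$ for small $\delta$. We may assume $\delta\ge1/N$, since otherwise the statement is empty. In this appendix $\overline v_t$ and $\underline v_t$ refer to the uniform law, for which they do not depend on $x$.

**The total flow is small.** Given $n+1\ge2$ uniform points, put $\omega=1-\max_{i\ne j}(x_i\cdot x_j)^2$ and $r=\lceil2\log(2n)/\omega\rceil$. For $q>r$, the matrix $((x_i\cdot x_j)^q)$ has absolute off-diagonal row sums at most $\frac12$. By (8), the least eigenvalue $\Lambda$ of the Gram matrix satisfies

$$\Lambda\ge\sigma_r^2/2\ge c\,(\omega/\log2n)^a .$$

The variable $1-(x\cdot x')^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. A union bound gives $\mathbb P(\omega\le u)\le n^2u^{(d-1)/2}$, so $\mathbb E\omega^{-2a}\le2n^{8a/(d-1)}$. For a uniform Poisson dataset of mean size at most $N$, together with one more point, we conclude that

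$$\mathbb E\Lambda^{-2}\le C(\log N)^{2a}N^{8a/(d-1)}. \tag{E1}$$

Since $\Lambda\le v\le1$, each of $\log\overline v_t$ and $\log\underline v_t$ decreases by at most $C(\log\log N+d^{-1}\log N)$ on $[0,N]$.

**Good scales.** Let $B=C_1A\delta^{-1}\log N$ with $C_1$ large. Call $j$ good if $[2^j/B,2^jB]\subset[1,N]$ and both logarithms decrease by at most $\delta$ on this interval. Each $t$ lies in $O(\log B)$ such intervals. So the fraction of $j$ that are not good is as claimed.

Fix a good $j$ and put $s=\overline v_{2^j}$. By Lemma 2, both means equal $(1+O(\delta))s$ throughout the interval. A Poisson dataset from $\mu$ of mean size $t$ can be coupled to contain a uniform one of mean size $t/A$, and to be contained in one of mean size $At$. Hence both means under $\mu$ are also $(1+O(\delta))s$, for every $x$ and all $t\in[2^jA/B,2^jB/A]$.

Theorem 3 with $\eta=2^{j-1}$ now gives the required bound, with $s$ in place of $s_j$, for the part of the error on which $v(x)\le4s$.

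**Large predictive variance.** Let $t\in[2^j,2^{j+1}]$. Split the dataset into $k=\lceil C_2\log N\rceil$ independent Poisson datasets, where $C_1$ is chosen much larger than $C_2$. By monotonicity and Markov's inequality, $\mathbb P(v(x)>4s)\le2^{-k}$.

We have $g^*(x)^2\le\|g^*\|_{\mathcal H}^2\le\Lambda^{-1}\sum_ig(x_i)^2$, and adding a point can only shrink the event $\{v(x)>4s\}$. The Mecke formula, Cauchy–Schwarz and (E1), transferred to $\mu$ by the coupling, give

$$\mathbb E_t\int1_{v>4s}\,(g^*-g_{s,t})^2d\mu\le N^C2^{-k/2}\|g\|^2 .$$

On the other hand, $\|g-g_{s,t}\|\ge\frac s{s+t}\|g\|\ge N^{-C}\|g\|$. For $C_2$ large, this part of the relative error is therefore below $1/N$.

**The value of the noise.** The residual operator $P_X$ of $n$ points is a projection of corank at most $n$, so $\int v\,d\mu\ge\sum_{i>n}\lambda_i$ [29]. The right side is convex in $n$. Jensen's inequality gives $s_j\le(1+C\delta)s$.

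For the converse, apply Theorem 3 with $\eta=2^j/\sqrt\delta$ to each target $g_i=\sqrt{\lambda_i}\phi_i$, and sum over $i$. Their residuals satisfy $\sum_ie_i(x)^2=\|P_Xk_x\|_{\mathcal H}^2=v(x)$ almost surely. For some $t\in[2\eta,4\eta]$, the triangle inequality therefore yields

$$1\le(1+C\sqrt\delta)\sum_i\frac{\lambda_is}{(s+t\lambda_i)^2}\le(1+C\sqrt\delta)\Big(\frac{2^j}{4t}+\frac{s_j}s\Big).$$

Thus $s_j=(1+O(\sqrt\delta))s$. Replacing $s$ by $s_j$ changes each residual multiplier $s/(s+t\lambda_i)$ by a factor $1+O(\sqrt\delta)$. The squared relative error remains $O(\delta)$. ∎
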